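# Continuous Time Bandits With Platform and Agent Sampling Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous time bandit of Vaze and Hanawal, a learner pays for each sample according to the time since the previous one. That time is measured either across all arms (a platform's cost) or within one arm (an agent's cost). We ask what happens when both costs are charged, and answer the question for two arms and arbitrary positive cost weights. The oracle interleaves the arms along a Sturmian word. The share of samples it gives to each arm is a devil's staircase in the ratio of the means: it is continuous, it takes every rational value on an interval, and it is irrational only on a set of Hausdorff dimension zero. We bound the widths of the steps from both sides, and deduce that the minimax regret over a horizon $T$ is $\Theta(\sqrt T/\log T)$.

## 1 Introduction

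In the continuous time multi-arm bandit (CTMAB) of Vaze and Hanawal [17], the learner decides both which arm to sample and when. A sample taken $\Delta t$ after the previous one costs $\lambda/\Delta t$.

They describe two sources of this cost. A platform may charge for the speed at which jobs arrive, whichever agent receives them. The oracle then samples only the best arm, at equal intervals. Alternatively, each agent may charge for the speed of its own jobs. The problem then splits into single arm problems, and the oracle samples each arm at equal intervals, with frequency proportional to its mean.

A customer who hires agents through a platform may have to pay both. **What is the best schedule in that case, and how hard is it to learn?**

The two costs conflict. Suppose arm 1 is to be sampled twice as often as arm 2, in the order $112112\dots$. If the merged stream is evenly spaced, the samples of arm 1 are not, and conversely. The cost therefore depends on the arithmetic of the frequency ratio.

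**We prove the following for two arms.**

1. For given frequencies, the cheapest order of samples is a Sturmian word, even though the sampling times are also free (Proposition 1).

2. The oracle's share of arm 1 is a complete devil's staircase. Away from shares 0 and 1, the step at a fraction with denominator $n$ has width $e^{-\Theta(n)}$ (Theorem 3). This holds however small either cost is.

3. An optimistic algorithm has regret $O(\sqrt T/\log T)$ uniformly over the means. Its regret is $O(\log^2T)$ on almost every fixed instance in which the oracle uses both arms (Theorem 5).

4. Every algorithm has regret $\Omega(\sqrt T/\log T)$ on some instance (Theorem 6).

The rate comes from the staircase. In time $T$ the means can be located to within $T^{-1/2}$. With the platform's cost alone, the optimal share can jump from 0 to 1 over this distance, which forces regret $\Omega(\sqrt T)$. With both costs, its largest change over this distance is of order $1/\log T$.

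### 1.1 Related Works

**Learning with timing costs:** The closest work is [17], which treats one cost at a time. Recharging bandits [10] have rewards that depend on the time since an arm's own last play, with plays in fixed slots. Synchronization bandits [11] learn a rate for each arm under a constraint on the total rate. Neither model charges for the spacing of the merged stream. For renewal optimization over $k$ tasks, Neely [16] obtains an optimality gap of $O(1/\sqrt k)$ in general and $O(\log k/k)$ under strong concavity. We know of no earlier analysis of the CTMAB with both costs.

**Sturmian schedules:** Hajek [8] proved that regular sequences optimally split an arrival stream, and [1] extends this to routing. Gaujal, Hyon and Jean-Marie [7] prove Sturmian optimality for two exponential queues and observe fractal behaviour numerically. Dance and Silander [6] find the same words in optimal observation of time series. In these works the decision times are given and the parameters are known.

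**Devil's staircases:** Locking at rational ratios is classical in the Frenkel–Kontorova model [2, 14], and our exchange argument is modelled on Aubry's crossing lemma. Staircases also arise for products of two matrices [5], where Morris and Sidorov [15] prove a dimension zero statement and exponential upper bounds on the steps. Those theorems do not cover our cost, which is singular and couples samples arbitrarily far apart in the order. Our regret bound also needs lower bounds on the steps that hold uniformly as one arm becomes rare.

## 2 The Model

There are two arms with independent Bernoulli rewards of unknown means $\mu=(\mu_1,\mu_2)\in[0,1]^2$. A *schedule* consists of finitely many distinct times in $(0,T]$, each labelled by an arm. A sample of arm $k$ costs
$$\frac{\lambda_0}{g}+\frac{\lambda_k}{G},$$
where $g$ is the time since the previous sample of either arm and $G$ is the time since the previous sample of arm $k$. For this purpose, time 0 counts as a sample of both arms. The learner knows $T$ and $\lambda_0,\lambda_1,\lambda_2>0$. The multi-arm model of [17] is the case $\lambda_1=\lambda_2=0$.

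A schedule with sample counts $x=(x_1,x_2)$ and total cost $B$ has payoff $\langle\mu,x\rangle-B$. Let $P^\star(T)$ be the supremum of this payoff over schedules. An algorithm $\mathcal A$ chooses each time and arm from its past observations, possibly at random. If its expected payoff is $P_{\mathcal A}(T)$, its **regret** is
$$\mathcal R_{\mathcal A}(T,\mu)=P^\star(T)-P_{\mathcal A}(T).$$

**Remark.** As in [17], multiplying $T$ and all weights by the same number gives an equivalent problem. We therefore assume $\lambda_0+\lambda_1+\lambda_2=1$ and $T\ge2$. The positive constants $c,C$, and those in $O(\cdot)$, may change from line to line. They depend only on the weights unless a subscript says otherwise. We write $a^\pm=\max(\pm a,0)$, and $\mathbf u_1,\mathbf u_2$ for the unit vectors.

## 3 The Oracle Policy

### 3.1 The Cost of Given Frequencies

A *cycle* is a finite set of labelled sampling times on an oriented circle, containing both arms. We also view it as a periodic schedule, whose labels form a periodic word. A *factor* is a block of consecutive letters, and a *run* is a maximal block of equal letters. A *gap* is the interval between consecutive samples. A *$k$-interval* is the interval between consecutive samples of arm $k$.

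The *action* of a cycle is $D+B$, its duration plus its cost. For a fixed word, the action is strictly convex in the gap lengths and diverges when one of them tends to $0$ or $\infty$. We call its unique minimizer *relaxed*.

Consider a gap of length $g$ in a relaxed cycle, and let $G_k$ be the length of the $k$-interval containing it. Differentiating the action gives
$$\frac{\lambda_0}{g^2}+\frac{\lambda_1}{G_1^2}+\frac{\lambda_2}{G_2^2}=1. \tag{1}$$
Since $G_k\ge g$, we have $\sqrt{\lambda_0}\le g\le1$. Multiplying (1) by $g$ and summing over the gaps gives $B=D$.

For rational $p\in(0,1)$, the periodic Sturmian word $w_p$ has $j$-th letter 1 exactly when $\lfloor jp\rfloor>\lfloor(j-1)p\rfloor$. Let $S_p$ be the relaxed cycle on this word, and let $\beta(p)$ be its mean gap length. For $x\in\mathbb Z_{\ge1}^2$, let $N(x)$ be half the least total action of a finite family of cycles with total counts $x$.

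**Proposition 1.** *Let $p=x_1/(x_1+x_2)$. A family with counts $x$ has least action exactly when each of its cycles consists of whole periods of $S_p$. Hence $N(x)=(x_1+x_2)\beta(p)$. The function $N$ extends to a convex, positively homogeneous function on $\mathbb R_+^2$ satisfying*
$$ct\le N(r+t\mathbf u_k)-N(r)\le Ct\qquad(t\ge0). \tag{2}$$

Extend $\beta$ to $[0,1]$ by $\beta(p)=N(p,1-p)$. For a frequency vector $r\in\mathbb R_+^2$, define
$$F_\mu(r)=\langle\mu,r\rangle-N(r)^2,\qquad \rho(\mu)=\max_{r\ge0}F_\mu(r).$$
The next result shows that $N(r)^2$ is the cost per unit time of the frequencies $r$.

**Proposition 2.**

*(a) Every schedule on $(0,L]$ with counts $x$ and cost $B$ satisfies $(B+2)(L+2)\ge N(x)^2$. Its payoff is therefore at most $(L+2)F_\mu\big(x/(L+2)\big)+2$.*

*(b) For each $r$ in a fixed bounded subset of $\mathbb R^2_+$ there is a schedule $\Sigma(r)$ with the following property. If it is followed for any duration $L\le T$, after any history, it samples arm $k$ exactly $r_kL+O(1)$ times and costs $N(r)^2L+O(1)$.*

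*Consequently $P^\star(T)=\rho(\mu)T+O(1)$.*

### 3.2 The Staircase

For $\mu\in\mathbb R_+^2\setminus\{0\}$, put $z=\mu_1/(\mu_1+\mu_2)$.

**Theorem 3.** *The function $F_\mu$ has a unique maximizer $r(\mu)$. Its share $r_1/(r_1+r_2)$ is a function $p^\star(z)$ of $z$ alone, with the following properties.*

*(i) It is continuous and nondecreasing. For some $0<z_0<z_1<1$, it equals 0 on $[0,z_0]$ and 1 on $[z_1,1]$.*

*(ii) Let $0<m<n$ be integers and $m_*=\min(m,n-m)$. The step $\{z:p^\star(z)=m/n\}$ has length at least $(n/m_*)^{-Cm_*}\ge e^{-Cn}$.*

*(iii) Fix an integer $H\ge3$. If an interval $J\subset[1/H,1-1/H]$ contains no fraction of denominator at most $n$, then $\{z:p^\star(z)\in J\}$ has length at most $C_He^{-c_Hn}$.*

*(iv) The set $\{z:p^\star(z)\notin\mathbb Q\}$ has Hausdorff dimension zero.*

In (iii), $J$ may be a single point, which bounds each step from above. By (iv), for almost every instance a periodic schedule is optimal up to $O(1)$.

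We set $r(0)=0$. If $\mu$ has a negative coordinate we set $r(\mu)=r(\mu^+)$, which maximizes $F_\mu$ by (i). The algorithm relies on the following consequence of (ii).

**Lemma 4.** *Let $\omega(t)=1/\log(2+1/t)$ and $\omega(0)=0$. For $\mu,\mu'\in[-1,2]^2$ and $k=1,2$,*
$$\big|r_k(\mu)^{1/4}-r_k(\mu')^{1/4}\big|\le C\,\omega(|\mu-\mu'|).$$

## 4 CTMAB with Both Costs and Unknown Means

### 4.1 Upper Bound: Algorithm STAIR

We combine the MOSS index [3] with the usual device of replanning only when a count doubles [9].

**Algorithm STAIR:** Before arm $k$ has been sampled, its index is $\tilde\mu_k=1$. Afterwards, let $n$ be the largest power of two not exceeding its number of samples. Let $\hat\mu_{k,n}$ be the mean of its first $n$ rewards, and set
$$\tilde\mu_k=\min\Big\{1,\ \hat\mu_{k,n}+\sqrt{\frac{\log^+(T/n)}{2n}}\Big\}.$$
A phase begins at time 0, and again whenever the count of an arm reaches one of $1,2,4,\dots$. In each phase, follow $\Sigma(r(\tilde\mu))$.

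**Theorem 5.** *For all $\mu\in[0,1]^2$, the regret of STAIR is at most $C\sqrt T/\log T$. If $z$ lies in the interior of a step with $0<p^\star(z)<1$, the regret is at most $C_\mu\log^2T$.*

The idea is that the regret per unit time is at most the error in the means times the error in the frequencies. These are about $T^{-1/2}$ and $1/\log T$. A rarely sampled arm has a larger estimation error, and the fourth root in Lemma 4 compensates for it.

### 4.2 Lower Bound

**Theorem 6.** *For all sufficiently large $T$ and every algorithm $\mathcal A$, some $\mu\in[0,1]^2$ has $\mathcal R_{\mathcal A}(T,\mu)\ge c\sqrt T/\log T$.*

The hard instances lie where the oracle stops alternating strictly between the arms. Just above $1/2$ is an interval of length about $1/n$ containing no fraction of denominator at most $n$. By Theorem 3(iii), the optimal share crosses this interval while the means move by $e^{-cn}$. When $n$ is a large multiple of $\log T$, the learner cannot tell on which side it is.

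## 5 Conclusions

For two arms, charging both sampling costs makes the oracle's frequencies lock at rational ratios, and the minimax regret is $\Theta(\sqrt T/\log T)$. We have not tracked how the constants depend on the weights. Our exchange argument summarizes the past of a schedule by one real number, which is special to two arms. The structure of the oracle and the minimax regret for three or more arms remain open.

## Appendix A: Preliminaries

Write $|u|_1$ for the number of 1s in a word $u$. We use a standard observation [13]:

$(*)$ If $u,v$ have equal length and $|u|_1\ge|v|_1+2$, then $u$ has a factor $1W1$ and $v$ has a factor $2W2$ for the same, possibly empty, word $W$.

Indeed, among the positions where $u$ and $v$ differ, two successive ones must both carry a 1 in $u$.

**Lemma 7 (exchange).** *Consider a finite family of relaxed cycles whose runs have length at most $\ell$, where $\ell\ge2$. Suppose that $1W1$ and $2W2$ both occur in its periodic words, and that $W$ has $b\ge0$ runs. Then some family with the same total counts has action smaller by at least $\ell^{-C(b+1)}$.*

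**Proof.** *Step 1: exchanging two futures.* For a gap, define

- $\tau$: the time of the last sample of arm 1 before the gap, minus that of arm 2;
- $\sigma$: the time of the first sample of arm 1 after the gap, minus that of arm 2.

The preceding letter is 1 exactly when $\tau>0$, and the following letter is 1 exactly when $\sigma<0$. We have $\sqrt{\lambda_0}\le|\tau|,|\sigma|\le\ell$, and
$$G_1=\tau^-+g+\sigma^+,\qquad G_2=\tau^++g+\sigma^-.$$
Using these expressions, define on all of $\mathbb R^2$
$$\Phi(\tau,\sigma)=\min_{g>0}\Big\{g+\frac{\lambda_0}g+\frac{\lambda_1}{G_1}+\frac{\lambda_2}{G_2}\Big\}.$$
The minimizer is the solution of (1). The function $\Phi$ is continuous, and smooth on each closed quadrant.

At the minimizer put $a_0=2\lambda_0/g^3$, $a_k=2\lambda_k/G_k^3$ and $a=a_0+a_1+a_2$. Implicit differentiation gives
$$-\partial_\tau\partial_\sigma\Phi=\begin{cases}a_1a_2/a,&\tau\sigma>0,\\ a_2(a_0+a_1)/a,&\tau>0>\sigma,\\ a_1(a_0+a_2)/a,&\tau<0<\sigma.\end{cases}$$
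Each expression is at least $c\ell^{-6}$ when $|\tau|,|\sigma|\le\ell$.

Cut the family at two gaps with data $(\tau,\sigma)$ and $(\tau',\sigma')$. This leaves two strings of samples. Assume for now that each string contains both letters. Join the past of each gap to the future of the other, choosing the two new gap lengths optimally.

The result is a family of cycles with the same counts. Only the gaps and $k$-intervals across the cuts have changed. If $\tau>\tau'$ and $\sigma<\sigma'$, the action has decreased by
$$\Phi(\tau,\sigma)+\Phi(\tau',\sigma')-\Phi(\tau,\sigma')-\Phi(\tau',\sigma)\ \ge\ c\ell^{-6}(\tau-\tau')(\sigma'-\sigma). \tag{3}$$
The inequality follows by integrating the mixed derivative, one quadrant at a time.

*Step 2: aligned gaps may be cut.* Let $m$ be the length of $W$. Number the gaps inside each of $1W1$ and $2W2$ by $s=0,\dots,m$, and cut at the two gaps numbered $s$. If they lie in different cycles, both strings contain both letters.

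Otherwise the two occurrences start at positions $i$ and $i+d$ of one cycle of $n$ letters, with $0<d<n$. One string occupies positions $i+s+1,\dots,i+s+d$. When $s$ increases by one, this string loses and gains the same letter of $W$, so its counts do not depend on $s$. It ends in 2 when $s=0$ and begins with 1 when $s=m$. The other string likewise has constant counts, ends in 1 when $s=0$, and begins with 2 when $s=m$. So both strings always contain both letters.

*Step 3: some aligned pair gives a large gain.* Use primes for the gaps of $2W2$, and set $\delta_s=\tau_s-\tau_s'$ and $\zeta_s=\sigma_s-\sigma_s'$. The outer letters give $\delta_0\ge2\sqrt{\lambda_0}$ and $\zeta_m\le-2\sqrt{\lambda_0}$.

Let $s<m$, and suppose the letter after gap $s$ is 1. At this gap,
$$g=\tau_{s+1}-\tau_s^+,\qquad G_1=\tau_{s+1}-\tau_s,\qquad G_2=\tau_{s+1}-\sigma_s,$$
and the same holds with primes. Subtracting the two instances of (1) and applying the mean value theorem gives
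$$\delta_{s+1}=\frac{\kappa_0\big(\tau_s^+-(\tau_s')^+\big)+\kappa_1\delta_s+\kappa_2\zeta_s}{\kappa},\qquad\kappa=\kappa_0+\kappa_1+\kappa_2.$$
Here $\kappa_i=2\lambda_i/\xi_i^3$, with $\xi_i$ between the corresponding primed and unprimed lengths. So whenever $\delta_s>0$,
$$\delta_{s+1}\ge\alpha_s\delta_s-\zeta_s^-, \tag{4}$$
with $\alpha_s=\kappa_1/\kappa\ge c\ell^{-3}$.

A better coefficient is available if gap $s$ lies between two letters of one run of $W$, of length $j$. Then $\tau_s,\tau_s'>0$ and $G_2,G_2'\ge j\sqrt{\lambda_0}$. In that case (4) holds with
$$\alpha_s=1-\kappa_2/\kappa\ge(1+\kappa_2/\kappa_0)^{-1}\ge e^{-C/j^3}.$$
If the next letter is 2, the same bounds hold with the arms exchanged and $\tau^+$ replaced by $-\tau^-$.

Thus each run of $W$ contributes a factor of at least $c\ell^{-3}$ to $\prod_{s<m}\alpha_s$, and
$$\eta:=\sqrt{\lambda_0}\prod_{s<m}\alpha_s\ge\ell^{-C(b+1)}.$$
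Let $s$ be the first index with $\zeta_s<-\eta/(m+1)$. It exists because $s=m$ qualifies. Since every $\alpha_i\le1$, induction using (4) gives, for $i\le s$,
$$\delta_i\ge\alpha_0\cdots\alpha_{i-1}\delta_0-\frac{i\eta}{m+1}\ge\eta.$$
By (3), exchanging at the gaps numbered $s$ saves at least $c\ell^{-6}\eta^2/(m+1)$. Since $m\le b\ell$, this is at least $\ell^{-C(b+1)}$. $\square$

## Appendix B: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** There are finitely many choices of words, so a minimizing family exists, and its cycles are relaxed. By $(*)$ and Lemma 7, any two of its factors of equal length differ by at most one in their numbers of 1s.

Averaging over factors shows that all its cycles have share $p$. It also shows that every factor $u$ of length $j$ satisfies
$$\big||u|_1-jp\big|<1. \tag{5}$$
In any one cycle, move the origin to a maximizer of the periodic sequence $|w_1\cdots w_j|_1-jp$. Then (5) gives $|w_1\cdots w_j|_1=\lfloor jp\rfloor$ for all $j$, so the word is $w_p$.

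By uniqueness, the relaxed gap lengths repeat with the minimal period of $w_p$. Every family made of whole periods of $S_p$ has action $2(x_1+x_2)\beta(p)$. This proves the characterization and the homogeneity of $N$. Subadditivity follows by taking unions of families.

Inserting a sample at the midpoint of a gap of a relaxed cycle adds $O(1)$ to the action. Conversely, take a single optimal cycle with counts $x+\mathbf u_k$ and delete one sample of arm $k$. The agent's cost does not increase, and the platform's cost falls by
$$\lambda_0\Big(\frac1g+\frac1{g'}-\frac1{g+g'}\Big)\ge\lambda_0,$$
where $g,g'$ are the adjacent gap lengths. This proves (2) at integer points. Extend $N$ to positive rational vectors by homogeneity, and then to $\mathbb R_+^2$ by Lipschitz continuity. The extension is homogeneous and subadditive, hence convex. $\square$

**Proof of Proposition 2.** (a) Append arm 1 at time $L+1$ and arm 2 at time $L+2$, and identify $L+2$ with 0. The two new samples cost at most 2 in total, and no old sample costs more than before. Dilating this cycle by $t>0$ gives
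$$t(L+2)+(B+2)/t\ge2N(x+(1,1))\ge2N(x).$$
Now minimize over $t$.

(b) Take $n$ consecutive samples of $S_p$. Let $B$ be their cost and $D$ the total length of the $n$ gaps preceding them. We claim that, uniformly in $p$ and $n$,
$$B=n\beta(p)+O(1),\qquad D=n\beta(p)+O(1). \tag{6}$$

Multiply (1) by $g$ and sum over these gaps. The right side is $D$. The left side differs from $B$ only through the $k$-intervals overhanging the two ends, so $B=D+O(1)$.

Viewing the stretch as a schedule on $(0,D]$ changes its cost by $O(1)$. Part (a), together with (2) and (5), then gives $D\ge n\beta(p)-O(1)$. Apply the same bound to a stretch that completes this one to a whole number of periods. This gives the reverse inequality and proves (6).

Given $r$, choose a vector $r'$ with positive rational coordinates and $|r'-r|\le1/T$, and let $p$ be its share. The schedule $\Sigma(r)$ waits one unit of time and then follows $S_p$ dilated by $1/N(r')$.

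By (6), in time $L$ it takes $LN(r')/\beta(p)+O(1)=(r_1'+r_2')L+O(1)$ samples, at cost $N(r')^2L+O(1)$. The earlier history affects only the first sample of each arm, and the initial wait keeps those two costs bounded. Finally, (5) gives the count of each arm, and replacing $r'$ by $r$ changes these quantities by $O(1)$.

By (2), the maximizers of $F_\mu$ are uniformly bounded for $\mu\in[0,1]^2$. So (a) and (b) give the estimate of $P^\star(T)$. $\square$

## Appendix C: Proofs of Theorem 3 and Lemma 4

**Lemma 8.** *For integers $0<m<n$, the derivative of $\beta$ jumps at $m/n$ by at least $(n/m_*)^{-Cm_*}$.*

**Proof.** Let $p=m/n$, $x=(m,n-m)$ and $j\ge2$. Take two optimal cycles with counts $jx\pm(1,-1)$. Their shares are $p\pm1/(jn)$. By (5), their runs have length at most $\ell=2n/m_*$.

By averaging, the first cycle has a factor of length $n$ with at least $m+1$ ones, and the second has one with at most $m-1$ ones. The word $W$ given by $(*)$ lies in both factors. It therefore has fewer than $m$ ones and fewer than $n-m$ twos, and so at most $2m_*-1$ runs.

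Apply Lemma 7 to the two cycles, and compare the resulting family with $N(2jx)$. Since $n/m_*\ge2$, we obtain
$$jn\Big[\beta\big(p+\tfrac1{jn}\big)+\beta\big(p-\tfrac1{jn}\big)-2\beta(p)\Big]\ge(n/m_*)^{-Cm_*}.$$
Let $j\to\infty$. $\square$

**Lemma 9.** *Fix an integer $H\ge3$, and let $n\ge H$. On the open interval between consecutive fractions of denominator at most $n$ in $I=[1/H,1-1/H]$, the subgradients of $\beta$ differ by at most $C_He^{-c_Hn}$.*

**Proof.** Constants in this proof may depend on $H$.

*Step 1: a gap is nearly determined by nearby letters.* Number the runs of a relaxed cycle by $j\in\mathbb Z$. Suppose run $j$ consists of $n_j$ samples of arm $k$, and let $\bar k$ be the other arm. Put $Q_j=\lambda_{\bar k}/G^2\in(0,1)$, where $G$ is the length of the $\bar k$-interval surrounding the run.

Equation (1) gives the length of each gap in this interval. Summing these lengths yields
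$$\sqrt{\frac{\lambda_{\bar k}}{Q_j}}=(n_j-1)\sqrt{\frac{\lambda_0+\lambda_k}{1-Q_j}}+\sum_{\pm}\sqrt{\frac{\lambda_0}{1-Q_j-Q_{j\pm1}}}. \tag{7}$$
The denominators on the right are at least $\lambda_0$, since gaps have length at most 1.

Suppose run $j$ has the same letter and length in two relaxed cycles, and put $\Delta_i=Q_i-Q_i'$. Subtracting the two instances of (7) gives
$$(A+A_-+A_+)\Delta_j=-A_-\Delta_{j-1}-A_+\Delta_{j+1},\qquad A\ge c,\quad0<A_\pm\le C.$$
Hence $|\Delta_j|\le\theta\max(|\Delta_{j-1}|,|\Delta_{j+1}|)$ for a constant $\theta<1$.

For rational $p,p'\in I$, the runs of $S_p$ and $S_{p'}$ are shorter than $H$. A common factor of length $n$ thus contains at least $n/(2H)-O(1)$ complete runs on each side of its central gap. Iterate the last inequality, starting from $|\Delta_i|\le1$. By the gap formulas in (7), the two central gaps differ in length by at most $Ce^{-cn}$.

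*Step 2: $\beta$ is nearly piecewise affine.* By Step 1 there are numbers $\gamma_v$, indexed by words $v$ of length $n$, such that
$$\Big|\beta(p)-\sum_v\phi_p(v)\gamma_v\Big|\le Ce^{-cn}\qquad(p\in I\cap\mathbb Q).$$
Here $\phi_p(v)$ is the frequency of $v$ in $w_p$.

These frequencies are piecewise affine in $p$, as is classical [4]. Indeed, $\phi_p(v)$ is the measure of the set of $u\in[0,1)$ with $\lfloor u+ip\rfloor=|v_1\cdots v_i|_1$ for $0\le i\le n$. So, with $d_i=|v_1\cdots v_i|_1-ip$,
$$\phi_p(v)=\big(1-\max_id_i+\min_id_i\big)^+.$$
Its slope can change only when some $d_i-d_j$ with $i\ne j$ is an integer. That happens only at fractions of denominator at most $n$.

Let $\beta_n$ be the piecewise affine interpolant of $\beta$ at these fractions. It follows, using continuity, that $|\beta-\beta_n|\le Ce^{-cn}$ on $I$.

*Step 3: slopes.* The function $\beta_{n+1}-\beta_n$ is affine on pieces of length at least $(n+1)^{-2}$. Its Lipschitz constant is therefore at most $Cn^2e^{-cn}$. Summing from $n$ onwards and decreasing $c$, we find that $\beta-\beta_n$ has Lipschitz constant at most $Ce^{-cn}$. Since $\beta_n$ is affine on the given interval, the lemma follows. $\square$

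**Proof of Theorem 3.** Write $r=t(p,1-p)$ and optimize over $t$. The optimal shares are the maximizers of $L_z(p)/\beta(p)$, where $L_z(p)=zp+(1-z)(1-p)$. For such a share,
$$\sqrt{\rho(\mu)}=\frac{\mu_1p+\mu_2(1-p)}{2\beta(p)},\qquad r=\frac{\sqrt{\rho(\mu)}}{\beta(p)}\,(p,1-p). \tag{8}$$

By Lemma 8, $\beta$ is strictly convex. For $y\in Y=[\beta'(0+),\beta'(1-)]$, let
$$h(y)=\min_{p\in[0,1]}\{\beta(p)-yp\},$$
and let $\pi(y)$ be the unique minimizer. Then $\pi$ is continuous and nondecreasing from 0 to 1, and $h'=-\pi$.

The linear function $(h+y)r_1+hr_2$ supports $N$ at $(\pi,1-\pi)$. By (2), both its coefficients lie in $[c,C]$ for $y$ in the interior of $Y$, and by continuity also at the endpoints. Define
$$Z(y)=\frac{h+y}{2h+y},\qquad\text{so that}\qquad Z'(y)=\frac{\beta(\pi(y))}{(2h+y)^2}\in[c,C].$$
Thus $Z$ is an increasing bi-Lipschitz map from $Y$ onto an interval $[z_0,z_1]\subset(0,1)$.

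The function $L_{Z(y)}(p)$ is proportional to $h+yp$. Also $h+yp\le\beta(p)$, with equality only at $p=\pi(y)$. So $\pi(y)$ is the unique optimal share at $z=Z(y)$. For $z<z_0$, the ratio $L_z/L_{z_0}$ decreases in $p$, so the unique optimal share is 0. Likewise it is 1 for $z>z_1$. This proves uniqueness and (i).

Since $p^\star\circ Z=\pi$, part (ii) follows from Lemma 8 and part (iii) from Lemma 9. For $n<H$, part (iii) holds after enlarging $C_H$.

By (iii), for every $n\ge H$ the set of $z$ with $p^\star(z)\in[1/H,1-1/H]\setminus\mathbb Q$ is covered by at most $n^2$ intervals of length $C_He^{-c_Hn}$. It therefore has Hausdorff dimension zero. A countable union over $H$ proves (iv). $\square$

**Proof of Lemma 4.** By symmetry take $k=1$. Passing to positive parts, we may assume $\mu,\mu'\in[0,2]^2$.

Suppose $p=p^\star(z)<p'=p^\star(z')$, and put $d=(p')^{1/4}-p^{1/4}$. Then $p'-p\ge d\,(p')^{3/4}$. The interval $(p,p')$ contains a fraction $m/n$ with
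$$n=\Big\lceil\frac2{p'-p}\Big\rceil\le\frac3{d\,(p')^{3/4}}.$$
With $u=m_*/n\le p'$, we have
$$m_*\log(n/m_*)=nu\log(1/u)\le Cnu^{3/4}\le C/d.$$
The step at $m/n$ lies between $z$ and $z'$, so Theorem 3(ii) gives $|z-z'|\ge e^{-C/d}$. Therefore
$$\big|p^\star(z)^{1/4}-p^\star(z')^{1/4}\big|\le C\omega(|z-z'|). \tag{9}$$

Let $t=|\mu-\mu'|$. If $|\mu|\le2\sqrt t$, then by (8) both values of $r_1^{1/4}$ are at most $Ct^{1/8}\le C\omega(t)$.

Otherwise $\mu'\ne0$ and $|z-z'|\le C\sqrt t$. By (8),
$$r_1^{1/4}=p^{1/4}\,\beta(p)^{-1/4}\,(\sqrt\rho)^{1/4}.$$
All three factors are bounded. The first two are Lipschitz functions of $p^{1/4}$, so by (9) they change by at most $C\omega(C\sqrt t)\le C\omega(t)$. The function $\sqrt\rho$ is a maximum of linear functions with bounded coefficients, so the third factor changes by at most $Ct^{1/4}\le C\omega(t)$. $\square$

## Appendix D: Proof of Theorem 5

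All gaps used by STAIR have length at least $c$. It therefore takes at most $CT$ samples and has $O(\log T)$ phases. Write $\tilde r=r(\tilde\mu)$ and $\varepsilon=\tilde\mu-\mu$, both of which depend on time. By Proposition 2,
$$\mathcal R_{\rm STAIR}(T,\mu)\le\mathbb E\int_0^T\big[\rho(\mu)-F_\mu(\tilde r)\big]\,dt+O(\log T). \tag{10}$$

**Regret per unit time.** The vector $\mu$ is the midpoint of the two points $\nu^k=\tilde\mu-2\varepsilon_k\mathbf u_k\in[-1,2]^2$. We have
$$\rho(\nu^k)\le\rho(\tilde\mu)-2\varepsilon_kr_k(\nu^k),\qquad F_\mu(\tilde r)=\rho(\tilde\mu)-\langle\varepsilon,\tilde r\rangle.$$
Since $\rho$ is convex,
$$\rho(\mu)-F_\mu(\tilde r)\le\sum_k\varepsilon_k\big(\tilde r_k-r_k(\nu^k)\big).$$

Put $\psi(t)=t/\log T+T^{1/8}t^2$. Treating $t\le T^{-1/8}$ and $t>T^{-1/8}$ separately shows that $t\,\omega(2t)\le C\psi(t)$. Now apply Lemma 4, using $a^4-b^4\le4a^3|a-b|$ and the boundedness of the frequencies. This gives
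$$\rho(\mu)-F_\mu(\tilde r)\le C\sum_k\Big[\psi(\varepsilon_k^+)\,\tilde r_k^{3/4}+\psi(\varepsilon_k^-)\Big]. \tag{11}$$

**Estimation errors.** Fix $k$, and draw its sequence of rewards in advance. Let $\varepsilon_{k,n}$ be the error of the index computed from the first $n$ rewards. Hoeffding's inequality gives $\mathbb P(\varepsilon_{k,n}<-t)\le(n/T)e^{-2nt^2}$ for $t\ge0$. Together with the variance bound for $\hat\mu_{k,n}$, this yields
$$\mathbb E\varepsilon_{k,n}^-\le\frac{C\sqrt n}T,\qquad\mathbb E(\varepsilon_{k,n}^-)^2\le\frac CT,\qquad\mathbb E(\varepsilon_{k,n}^+)^2\le\frac{C(1+\log^+(T/n))}n. \tag{12}$$
Sums over $n$ below run over the powers of two up to $CT$.

The term $\psi(\varepsilon_k^-)$ contributes to (10) at most a constant times
$$T\sum_n\mathbb E\psi(\varepsilon_{k,n}^-)\le C\sum_n\Big(\frac{\sqrt n}{\log T}+T^{1/8}\Big)=O\Big(\frac{\sqrt T}{\log T}\Big).$$

For the other term, let $I_n$ be the time interval during which the index of arm $k$ uses $n$ rewards. The arm is sampled at most $n$ times in $I_n$. Apply Proposition 2(b) to each phase, and then Hölder's inequality. On every sample path,
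$$\int_{I_n}\tilde r_k\,dt\le n+C\log T,\qquad\int_{I_n}\tilde r_k^{3/4}\,dt\le T^{1/4}\big(n^{3/4}+C\log T\big). \tag{13}$$
The same bounds, with $n=1$, hold for the interval before its first sample.

Since $\psi(\varepsilon_k^+)\le CT^{1/8}$, that initial interval and the $C\log T$ terms together contribute $O(T^{3/8}\log^2T)$. By (12), the remainder is at most a constant times
$$\sum_nT^{1/4}n^{3/4}\,\mathbb E\psi(\varepsilon_{k,n}^+)\le\frac{C\sqrt T}{\log T}\sum_n\Big(\frac nT\Big)^{1/4}\sqrt{1+\log^+\frac Tn}+O(T^{3/8}\log^2T).$$
The last sum is bounded, which proves the first claim.

**Inside a step.** Now let $z$ lie in the interior of a step with $0<p^\star(z)<1$. Both coordinates of $r=r(\mu)$ are then positive. Since $F_{\tilde\mu}(\tilde r)\ge F_{\tilde\mu}(r)$,
$$0\le\rho(\mu)-F_\mu(\tilde r)\le\langle\varepsilon,\tilde r-r\rangle. \tag{14}$$
Consider the continuous function of $\tilde\mu\in[0,1]^2$
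$$V=\sum_k\big[(\varepsilon_k^+)^2\,\tilde r_k+(\varepsilon_k^-)^2\big].$$
If $V=0$, then $\varepsilon\ge0$ and $\langle\varepsilon,\tilde r\rangle=0$, so (14) forces $\varepsilon=0$.

Near $\mu$, the map $r(\cdot)$ is linear by (8). There the right side of (14) is at most $C|\varepsilon|^2\le C_\mu V$. By compactness, it is at most $C_\mu V$ on all of $[0,1]^2$. Finally, (12) and (13) give
$$\mathbb E\int_0^TV\,dt\le C\log T+C\sum_n\Big[(n+\log T)\frac{\log T}n+1\Big]=O(\log^2T).$$
Substituting in (10) proves the second claim. $\square$

## Appendix E: Proof of Theorem 6

**Two instances.** Let $n=\lceil A\log T\rceil$, where $A$ is a large constant. Every fraction other than $1/2$ with denominator at most $n$ lies at distance at least $1/(2n)$ from $1/2$. By continuity, choose $z,z'$ with
$$p^\star(z)=\frac12+\frac1{8n},\qquad p^\star(z')=\frac12+\frac3{8n}.$$
For $A$ large enough, Theorem 3(iii) with $H=3$ gives $|z-z'|\le C/T$.

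Put $\mu=(z,1-z)$, $r=r(\mu)$ and $r'=r(z',1-z')$. By (8), both frequency vectors have norm between $c$ and $C$. Their shares differ by $1/(4n)$, and $r'$ is optimal for means within $C/T$ of $\mu$. Hence
$$|r'-r|\ge c/n,\qquad F_\mu(r')\ge\rho(\mu)-C/T.$$
Define
$$\nu_\pm=\mu\pm\frac1{\sqrt T}\,\frac{r'-r}{|r'-r|}.$$
Since $z\in[z_0,z_1]$, the coordinates of $\nu_\pm$ lie in $[c,1-c]$ for large $T$.

For $q\in\mathbb R_+^2$, let $J_\pm(q)=\rho(\nu_\pm)-F_{\nu_\pm}(q)\ge0$. Since $F_{\nu_+}+F_{\nu_-}=2F_\mu\le2\rho(\mu)$, for large $T$ every $q$ satisfies
$$J_+(q)+J_-(q)\ge F_{\nu_+}(r')+F_{\nu_-}(r)-2\rho(\mu)\ge\frac{|r'-r|}{\sqrt T}-\frac CT\ge\gamma:=\frac c{\sqrt T\log T}. \tag{15}$$

**No algorithm separates them.** Let $x$ be the random final counts of $\mathcal A$, and set $q=x/(T+2)$. By Proposition 2,
$$\mathcal R_{\mathcal A}(T,\nu_\pm)\ge T\,\mathbb E_\pm J_\pm(q)-C. \tag{16}$$
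We may assume $\mathbb E_+J_+(q)\le1$, since otherwise (16) already proves the theorem. By (2), $J_+(q)\ge q_1+q_2-C$. Hence $\mathbb E_+[x_1+x_2]\le CT$.

The sampling times and costs are functions of the past rewards and the algorithm's random seed, so they carry no further information. Each reward has Kullback–Leibler divergence at most $C/T$ between the two instances. By the chain rule and Wald's identity, the laws of the whole history satisfy
$$\mathrm{KL}(\mathbb P_+,\mathbb P_-)\le\frac CT\,\mathbb E_+[x_1+x_2]\le C.$$

The Bretagnolle–Huber inequality [12, Theorem 14.2] states that, for every event $E$,
$$\mathbb P_+(E)+\mathbb P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+,\mathbb P_-)}.$$
Take $E=\{J_+(q)\ge\gamma/2\}$. By (15), $J_-(q)\ge\gamma/2$ on $E^c$. Therefore $\mathbb E_+J_+(q)+\mathbb E_-J_-(q)\ge c\gamma$. By (16), for large $T$ the regret on one of the two instances is at least $c\sqrt T/\log T$. $\square$
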